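# Sharp Duality Gap Complexity for PL-Strongly-Concave Min-Max Problems with Unequal Primal & Dual Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many stochastic gradients are needed to close the duality gap of an $\ell$-smooth min-max problem that is $\mu_y$-strongly concave in $y$ and satisfies the $\mu_x$-Polyak-Łojasiewicz (PL) condition in $x$ for every $y$. We separate the primal noise level $\sigma_x$ from the dual noise level $\sigma_y\ge\sigma_x$ and show that their costs do not add. Up to logarithmic factors, the complexity for small $\epsilon$ is
$$\frac{\ell^2\,\sigma_x^{4/3}\sigma_y^{2/3}}{\mu_x^2\mu_y\,\epsilon}+\frac{\sigma_y^2}{\mu_y\,\epsilon}.$$
We prove **an upper bound** of this order and **a lower bound for all randomized algorithms**. They match for all $\sigma_x\le\sigma_y$ when $\ell/\mu_y$ is a large constant, and for larger $\ell/\mu_y$ whenever $\sigma_x/\sigma_y\ge(\mu_x/\mu_y)^{3/2}$. Elsewhere they differ by at most a factor $(\ell/\mu_y)^{2/3}$. We also show that an additive slack in the PL condition, even one far below $\epsilon$, can multiply the complexity by $(\ell/\mu_x)^2$.

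## 1 Introduction

Deep AUC maximization and distributionally robust optimization (DRO) both lead to **non-convex strongly-concave (NCSC)** problems
$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),$$
where $\mathcal Y$ is closed and convex and only unbiased gradient estimates are available. Guo et al. (2023) proved that a proximal stage-wise method (PES) reaches an $\epsilon$-duality gap with $\widetilde O(1/\epsilon)$ samples if $f(\cdot,y)$ is PL for every $y$. They call this the $x$-side PL condition, and their main concern is the dependence on the condition numbers. *How far can that dependence be reduced?*

The recent lower bounds for NCSC problems do not answer this question. A hard instance usually stalls the min player until the max player finds a hidden coordinate. The $x$-side PL condition forbids such stalling, since for every $y$ gradient descent in $x$ runs to a global minimum.

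The answer turns out to depend on which gradient is noisy, and the two noise levels can be very different. In DRO over $n$ examples with nearly uniform weights, one sampled example gives a primal estimate of order $1$ and a dual estimate of order $n$. We make three contributions.

- **Lower bounds.** We construct instances that satisfy the $x$-side PL condition globally and are hard for every randomized algorithm. They are linear in $y$ apart from a quadratic regularizer, like the AUC and DRO objectives.
- **Algorithms.** We give a stage-wise method that trades primal samples for dual samples. With exact primal gradients, its $1/\epsilon$ term has no polynomial dependence on the condition numbers.
- **Consequences for PES.** Suppose the noise levels are equal, $\mu_x\le\mu_y$, and the primal objective is $\ell$-smooth. In terms of $\mu_x$, the noise term in the objective gap bound of Guo et al. is then optimal, even under their stronger $x$-side assumption. The noise term in their duality gap bound can be improved by the factor $\ell/\mu_x$ and no more. Both statements hold up to logarithms.

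**Table 1.** Noise terms for an $\epsilon$-duality gap when $\sigma_x\le\sigma_y$. Here $L$ is the smoothness of the primal objective, whose PL constant is taken to be $\mu_x$.

| | Complexity |
|---|---|
| PES-OGDA (Guo et al., 2023) | $\widetilde O\Big(\frac{(L+\ell)^2\ell\,\sigma_y^2}{\mu_x^3\mu_y\epsilon}\Big)$ |
| PL minimization (Masiha et al., 2026) | $\Omega\Big(\frac{\ell\sigma_x^2}{\mu_x^2\epsilon}\Big)$ |
| Theorem 1 | $\widetilde\Omega\Big(\min\Big\{\frac{\ell^2\sigma_x^{4/3}\sigma_y^{2/3}}{\mu_x^2\mu_y\epsilon},\frac{\ell^2\sigma_x^2}{\mu_x^3\epsilon}\Big\}\Big)$ |
| Theorem 3 | $\widetilde O\Big(\frac{\ell^2\sigma_x^{4/3}\sigma_y^{2/3}}{\mu_x^2\mu_y\epsilon}+\frac{\sigma_y^2}{\mu_y\epsilon}\Big)$ |

## 2 Related Work

### 2.1 Non-Convex Min-Max Optimization

For finding an $\varepsilon$-stationary point of an NCSC problem, X. Zhang et al. (2022) obtained an $O(\varepsilon^{-4})$ bound that is linear in $\ell/\mu_y$. Li et al. (2021) proved a lower bound proportional to $(\ell/\mu_y)^{1/3}$. Zhou (2026), S. Zhang et al. (2026) and Wu et al. (2026) showed that the linear dependence is necessary. The instance of S. Zhang et al. is strongly concave in $x$, so it is not $x$-side PL. It also has exact primal gradients, and Theorem 3 shows that no such instance can give our lower bound.

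### 2.2 PL Games

For PL minimization, Yue et al. (2023) proved that gradient descent is optimal, and Masiha et al. (2026) proved the stochastic bound in Table 1. Yang et al. (2020a) analyzed games that are PL on both sides, and Chen et al. (2022) treated finite sums. The closest work is Guo et al. (2023), whose problem class we adopt. The equal-noise case of our upper bound is the rate one expects from restarting the proximal methods above. Its improvement for $\sigma_x<\sigma_y$ and both lower bounds are, to our knowledge, new.

We borrow several tools. Probabilistic zero-chains, random embeddings and radial clipping come from Carmon et al. (2020) and Arjevani et al. (2023). Smoothing a hard instance by infimal convolution follows Guzmán and Nemirovski (2015). Recursive regularization is due to Allen-Zhu (2018); see also Foster et al. (2019), and Chen and Luo (2022) and Wu et al. (2026) for min-max problems. Proximal steps on the dual side appear in Yang et al. (2020b), and Lemma 8 is a standard estimate of the kind used in gradient sliding (Lan, 2016).

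## 3 Preliminaries

Let $P(x)=\max_{y\in\mathcal Y}f(x,y)$, $D(y)=\inf_xf(x,y)$ and $\mathrm{Gap}(x,y)=P(x)-D(y)$. The duality gap is at least the objective gap $P(x)-\inf P$.

**Assumption 1.** $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^d\times\mathcal Y$, and $f(x,\cdot)$ is $\mu_y$-strongly concave. A point with $\mathrm{Gap}(x^0,y^0)\le\epsilon_0$ is given.

**Assumption 2.** Each oracle call returns a fresh unbiased estimate of $(\nabla_xf,\nabla_yf)$ at one point. The two blocks have variances at most $\sigma_x^2$ and $\sigma_y^2$.

**Assumption 3.** For some $\mu_x\in(0,\ell]$ and $\delta\ge0$, and all $(x,y)\in\mathbb R^d\times\mathcal Y$,
$$\|\nabla_xf(x,y)\|^2\ge2\mu_x\big(f(x,y)-D(y)-\delta\big).$$

**Remark.** The case $\delta=0$ is the $x$-side PL condition. The case $\delta>0$ is the "almost" PL condition that Guo et al. invoke for DRO. We do not assume smoothness of individual samples, so our lower bounds do not concern PES-STORM.

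An algorithm may be any randomized rule that knows $\mathcal Y$, the dimensions and the parameters. Let $N(\epsilon)$ be the least number of calls that suffices for $\mathbb E[\mathrm{Gap}]\le\epsilon$ on all instances in all dimensions. We write
$$\kappa_x=\frac\ell{\mu_x},\qquad\kappa_y=\frac\ell{\mu_y},\qquad A=\frac{\sigma_x^2}{\mu_x\epsilon},\qquad B=\frac{\sigma_y^2}{\mu_y\epsilon},\qquad\Lambda=\log_2\kappa_x.$$
The letters $c,C$ denote positive absolute constants. Tildes hide polylogarithmic factors in $\kappa_x,\kappa_y,B$ and $\epsilon_0/\epsilon$.

## 4 Lower Bounds for the Objective Gap and the Duality Gap

In this section $\kappa_x$, $\kappa_y$ and $\epsilon_0/\epsilon$ exceed a sufficiently large absolute constant. Both theorems hold even if only an $\epsilon$-objective gap is required and $P$ is promised to be $\ell$-smooth.

### 4.1 Basic Result

**Theorem 1.** *Suppose $\delta=0$ and $0<\sigma_x\le\sigma_y$. With $\theta=(\sigma_x/\sigma_y)^{2/3}$,*
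$$N(\epsilon)\ge\frac c{\Lambda^4}\min\{\theta^2\kappa_x^2B,\ \kappa_x^2A\}.$$

**Remark.** The duality gap also obeys the classical bound $N(\epsilon)\ge cB$. Take $f=\frac{\mu_x}2x^2-\frac{\mu_y}2(y-b)^2$ with $b=\pm4\sqrt{\epsilon/\mu_y}$ and Gaussian dual noise. An output of the wrong sign has gap at least $8\epsilon$, and one call contributes KL divergence $32/B$.

We outline the construction here and give the proof in Appendices A and B. A solution must use one special coordinate. The gradient reveals it only after one of $J$ layers has been crossed. Layer $j$ supplies the primal gradient that the PL condition demands when $f-D$ is about $2^{-j}\epsilon$.

Each layer is a row of binary trees. A node can be passed at once if its dual coordinate is known, and otherwise by passing both of its children. The min player is therefore never stalled. Yet by hiding only the $k+1$ dual coordinates on the current branch, the oracle forces a detour of length $2^k$.

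The function cannot keep decreasing along such a long detour, so we limit the number of open nodes. When the limit is reached, either nodes can be closed with profit, or a reservoir variable provides a descent direction that leaves $P$ large.

The last layer has no dual variables and is protected by primal noise alone. Crossing it costs about $2^J\kappa_xA$ calls. Crossing any other layer costs at least about $\kappa_x^2B\min\{1,\kappa_y2^{-J}\}^2$. Balancing these two costs produces the exponents $4/3$ and $2/3$.

### 4.2 Lower Bound under the Almost PL Condition

**Theorem 2.** *Suppose $C\Lambda^2\epsilon/\kappa_x\le\delta\le\epsilon$, and let $\theta=\min\{1,\kappa_y\delta/\epsilon\}$. For every $\sigma_x>0$, however small,*
$$N(\epsilon)\ge\frac{c\,\theta^2\kappa_x^2B}{\Lambda^5\log(\kappa_x+B)}.$$

**Remark.** Guo et al. observe that a slack of order $\epsilon$ leaves their rates unchanged. The optimal rate behaves differently. For very small $\sigma_x$, its noise term is $\widetilde\Theta(B)$ at $\delta=0$ by Theorem 3, and it is already $\widetilde\Omega(\kappa_x^2B)$ at $\delta=\epsilon/\kappa_y$.

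## 5 Algorithm and Duality Gap Convergence

Our method regularizes the dual variable, whereas PES regularizes the primal one. Given $\theta\in[1/\kappa_x,1]$, let $I\ge0$ be the largest integer with $2^I(I+1)^2\le\kappa_y/\theta$, and set
$$\nu_i=2^i\mu_y,\qquad\nu=\nu_I,\qquad\tau=\frac{\ell^2}\nu,\qquad\varepsilon_i=\frac{2^{-i}\epsilon}{45(I+1)^2}.$$
Then $\nu\le\ell/\theta$ and $\tau\ge\mu_x$. Up to logarithms, $\nu=\ell/\theta$ and $\tau=\theta\ell$. Step sizes and iteration counts are given in Appendix C.

**Algorithm 1: Solve$(g,\varepsilon)$.** Start from $x^0$ and repeat the following stage.

1. Compute $y$ by averaged stochastic ascent on $g(x,\cdot)$.
2. With $y$ fixed, update $x$ by $n$ SGD steps of size $\eta$, where $n\eta=1/(8\tau)$.

Return the pair $(x,y)$ from a random late stage.

**Algorithm 2: Main method.** Put $f_0=f$. For $i=0,\dots,I-1$:

1. Start from $v=y^0$. Repeatedly call Solve$(g,\varepsilon_i)$ on $g=f_i-\frac\nu2\|y-v\|^2$ to obtain $x$, and replace $v$ by the last iterate of stochastic ascent on $g(x,\cdot)$.
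2. Call the final point $v_i$ and put $f_{i+1}=f_i-\frac{\nu_i}2\|y-v_i\|^2$.

Return Solve$(f_I,\varepsilon_I)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\sigma_x\le\theta^{3/2}\sigma_y$ and $\delta\le\theta\epsilon/(270\kappa_y)$, where $\theta\in[1/\kappa_x,1]$. Algorithm 2 achieves $\mathbb E[\mathrm{Gap}]\le\epsilon$ with $\widetilde O(\kappa_x\kappa_y/\theta+\theta^2\kappa_x^2B)$ calls.*

**Corollary 4.** *In the setting of Section 4, let $\delta=0$ and $\sigma_x\le\sigma_y$, and let $\epsilon$ be small enough that $B\ge\kappa_x^2\kappa_y$. Put*
$$N_*=\frac{\ell^2\sigma_x^{4/3}\sigma_y^{2/3}}{\mu_x^2\mu_y\epsilon}+\frac{\sigma_y^2}{\mu_y\epsilon}.$$
*Then $\widetilde\Omega(\kappa_y^{-2/3}N_*)\le N(\epsilon)\le\widetilde O(N_*)$. Moreover, $N(\epsilon)=\widetilde\Theta(N_*)$ if $\kappa_y=O(1)$, or $\sigma_x/\sigma_y\ge(\mu_x/\mu_y)^{3/2}$, or $\sigma_x/\sigma_y\le\kappa_x^{-3/2}$.*

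*Proof.* Let $\theta=(\sigma_x/\sigma_y)^{2/3}$, so that $N_*=\theta^2\kappa_x^2B+B$. Theorem 3 with $\max\{\theta,1/\kappa_x\}$ gives the upper bound. The general lower bound follows from Theorem 1, its remark, and the identity $\theta^2\kappa_x^2B=\kappa_y^{2/3}(\kappa_x^2A)^{2/3}B^{1/3}$. If $\theta\ge\mu_x/\mu_y$, the first term attains the minimum in Theorem 1. If $\theta\le1/\kappa_x$, then $N_*\le2B$. ∎

**Remark.** Theorems 2 and 3 also match. For $C\Lambda^2/\kappa_x\le\delta/\epsilon\le1/(270\kappa_y)$ and small $\sigma_x>0$, the noise term is $\widetilde\Theta\big((\kappa_x\kappa_y\delta/\epsilon)^2B\big)$.

## 6 Conclusion

Under the $x$-side PL condition, the condition number amplifies dual noise only in the presence of primal noise or PL slack. We have determined this amplification up to logarithms in the regimes listed above. One regime remains unresolved: for $\kappa_x^{-3/2}<\sigma_x/\sigma_y<(\mu_x/\mu_y)^{3/2}$ and large $\kappa_y$, our bounds differ by a factor of up to $\kappa_y^{2/3}$.

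## Appendix A. Construction and Analysis of a Constrained Game

### A.1 The Game

Fix integers $J\ge2$, $T\ge2^J$, $k\ge1$ and a real $\lambda\ge1$. Put $a=10^4$ and
$$\pi_j=2^{-j},\qquad T_j=\lceil T\min\{1,\lambda\pi_j\}\rceil\ \ (j<J),\qquad T_J=T,\qquad\omega_j=\frac{\pi_jT}{T_j^2},\qquad\beta=3aJ\pi_J.$$
Then $\pi_j\ge1/T$, $\omega_j\ge\pi_j/T_j$ and $1/T\le\beta\le1.5a$.

**Layers.** Layer $j\in\{1,\dots,J\}$ is a row of $2T_j$ complete binary trees. We write $\alpha\in j$ for its nodes. Its roots count as siblings, ordered from left to right, and the last $T_j$ roots are *late*. The trees have height $k$ for $j<J$. In layer $J$ they have height $0$ in the *exact version* and height $k$ in the *slack version*.

**Variables.** Each node has primal variables $w_\alpha,z_\alpha$. A node in a layer $j<J$ also has a primal variable $m_\alpha$ and a dual variable $u_\alpha$. In layer $J$ we read $m_\alpha=u_\alpha=0$. There are further primal variables $r,t_1,\dots,t_J$ and one further dual variable $u_0$.

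Write $s=(r,t,m,w,z)$ and $v=(u_0,u)$. A subscript $j$ on $m,w,z$ denotes the block of layer $j$, and $|\cdot|$ is the unweighted Euclidean norm. We use the inner product $\langle u,m\rangle=\sum_jT_j^{-1}\sum_{\alpha\in j}u_\alpha m_\alpha$, its norm, and
$$\|v\|^2=u_0^2+\|u\|^2,\qquad\|s\|^2=r^2+|t|^2+\|m\|^2+\sum_j\omega_j(|w_j|^2+|z_j|^2).$$
The set $\mathcal S$ consists of all $s$ with entries in $[0,1]$ such that $r^2+\|m\|^2\le1$ and $|w_j|^2\le100T_j$ for all $j$. The dual set is $\mathcal V=\{v\ge0:\|v\|\le1\}$.

**Objective.** Let $\phi(\xi)=(2\xi-1)_+^2$ and define the gates
$$\mathrm{in}_\alpha=\phi(w_{\text{parent}})\,\phi(z_{\text{preceding sibling}}),\qquad\mathrm{out}_\alpha=\phi(w_\alpha)\,\phi(z_{\text{right child}}).$$
A factor that refers to a missing node equals $1$. Set
$$
\begin{aligned}
R_j&=\frac1{T_j}\Big[\sum_{\alpha\in j}\big(m_\alpha w_\alpha+3\,\mathrm{in}_\alpha w_\alpha+\mathrm{out}_\alpha z_\alpha\big)+r\sum_{\alpha\in j\text{ late}}\phi(z_\alpha)\Big],\\
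E&=u_0(1-r^2-\|m\|^2)+\langle u,m\rangle+\beta(1-r^2),\qquad W=2-\frac1J\sum_jt_j,\\
X&=\sum_j\frac1{T_j}\sum_{\alpha\in j}\Big[\pi_jw_\alpha^2+a\,u_\alpha(w_\alpha-z_\alpha/4)_+^2\Big],\qquad Y=\sum_jt_j\pi_j(a-R_j),
\end{aligned}
$$
and $\Phi(s,v)=WE+Y+X$. Each $R_j$ is nondecreasing in every variable.

Call $\alpha$ *open* if $w_\alpha>1/2$. Layer $j$ has $o_j\le400T_j$ open nodes, and $\sum_{\alpha\in j}m_\alpha w_\alpha\le10T_j$ by Cauchy-Schwarz. A non-root has $\mathrm{in}_\alpha=0$ unless its parent is open, and $\mathrm{out}_\alpha=0$ unless $\alpha$ is open. Hence $0\le R_j\le17+7o_j/T_j$. Using also $\phi'\le4$ on $[0,1]$, we get
$$\frac a2\le a-R_j\le a,\qquad\sum_{\alpha\in j}w_\alpha\frac{\partial R_j}{\partial w_\alpha}\le16+\frac{34o_j}{T_j}\le3(a-R_j).\tag{1}$$
Thus $E,X,Y\ge0$. For every $v$, $\Phi(\cdot,v)$ vanishes at the point $s_*$ with $r=1$ and all other entries zero.

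### A.2 Auxiliary Lemmas

The function $\Phi$ is affine in $v$. Its gradient $h(s)=\nabla_v\Phi$ has entries
$$h_0=W(1-r^2-\|m\|^2),\qquad h_\alpha=Wm_\alpha+a(w_\alpha-z_\alpha/4)_+^2\in[0,a+2].$$

**Lemma 5.** *On $\mathcal S$, the function $\Phi(\cdot,v)$ is $C$-weakly convex for every $v\in\mathcal V$, and $h$ is $C\sqrt\lambda$-Lipschitz.*

*Proof.* The term $X$ is convex, and $WE$ has bounded Hessian. For a direction $\Delta$, put
$$q_j^2=(\Delta r)^2+(|\Delta m_j|^2+|\Delta w_j|^2+|\Delta z_j|^2)/T_j.$$
Each variable other than $r$ occurs in $O(1)$ terms of $T_jR_j$, and $r$ occurs in $T_j$ terms. Every term has a bounded, Lipschitz gradient. So the second derivative of $R_j$ along $\Delta$ is $O(q_j^2)$ almost everywhere on each segment.

Only $O(T_j)$ of the terms other than $m_\alpha w_\alpha$ have a nonzero gradient, and $|m_j|,|w_j|=O(\sqrt{T_j})$. So the first derivative of $R_j$ is $O(q_j)$. The second derivative of $Y$ is therefore $O\big(\sum_j\pi_j(q_j^2+(\Delta t_j)^2)\big)=O(\|\Delta\|^2)$.

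The claim about $h$ follows from $1/(T_j\omega_j)=T_j/(\pi_jT)\le2\lambda$ for $j<J$. ∎

Define the slope $\mathrm{sl}=\mathrm{dist}\big(0,\nabla_s\Phi+N_{\mathcal S}(s)\big)$, where $N_{\mathcal S}$ is the normal cone. Put $\delta_0=0$ in the exact version and $\delta_0=140aJ\pi_J$ in the slack version.

**Lemma 6.** *On $\mathcal S\times\mathcal V$ we have $\Phi\le CJT\,\mathrm{sl}^2+\delta_0$.*

*Proof.* Assume $\Phi>\delta_0$. Since $\mathcal S$ is convex and has a Slater point, a direction is tangent if it respects the active constraints to first order. A tangent direction $\Delta$ with derivative at most $-b$ gives $\mathrm{sl}\ge b/\|\Delta\|$. Each case below assumes that the earlier ones fail.

*Case 1: $X\ge\max\{3Y,E\}$.* Take $\Delta w=-w$. By (1), the derivative is at most $3Y-2X\le-X$. Also $\|\Delta\|^2\le TX$. So $\mathrm{sl}^2\ge X/T\ge\Phi/(4T)$.

From now on $\Phi\le3E+4Y$. Let $H=\max\{\pi_j(a-R_j):t_j>0\}$, with $H=0$ if $t=0$. By (1) and the geometric decay of $\pi_j$, we have $Y\le4H$.

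*Case 2: $H>2E/J$.* We have $\partial\Phi/\partial t_j=\pi_j(a-R_j)-E/J$. Decreasing the maximizing $t_j$ gives $\mathrm{sl}\ge H/2$. This suffices, because $H\ge1/T$ and $\Phi\le18JH$.

From now on $Y\le8E$ and $\Phi\le35E$, so $E>0$ and $r<1$. Moreover,
$$Z:=\sum_j\frac{t_j\pi_j}{T_j}\sum_{\alpha\in j}m_\alpha w_\alpha\le\frac{20Y}a\le\frac E4.$$
The direction $(\Delta r,\Delta m)=(1-r^2,-rm)$ is tangent and has $\|\Delta\|^2\le1-r^2$. Along it, $E$ has derivative at most $-rE$, and the terms $m_\alpha w_\alpha$ contribute $rZ$. So $\Phi$ has derivative at most
$$-\frac{rE}2-(1-r^2)\sum_j\frac{t_j\pi_j}{T_j}\sum_{\alpha\in j\text{ late}}\phi(z_\alpha).\tag{2}$$

*Case 3: $r\ge1/2$.* Since $1-r^2\le E/\beta\le TE$, (2) gives $\mathrm{sl}^2\ge E/(16T)$.

From now on $\frac34\beta\le E\le2a$. Let $j$ be the least index with $2aJ\pi_j\le E$, which exists because $\frac34\beta\ge2aJ\pi_J$. Then $E\le4aJ\pi_j$, so $\Phi\le140aJ\pi_j$. In the slack version this forces $j<J$. It remains to prove $\mathrm{sl}^2\ge c\pi_j/T$, for which $\mathrm{sl}\ge c\pi_j$ is enough.

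*Case 4: $t_j<1$.* Here $\partial\Phi/\partial t_j\le-a\pi_j$, and $t_j$ can be increased.

*Case 5: all roots of layer $j$ have $z_\alpha=1$.* Since $t_j=1$, (2) gives $\mathrm{sl}^2\ge\frac34\pi_j^2$.

*Case 6: $|w_j|^2=100T_j$.* Then $j<J$ in the exact version too, since its last layer has only $2T_J$ nodes. Hence $E\ge\frac43\beta$. Let $\mathcal I$ be the set of open nodes of layer $j$ with $u_\alpha\le\pi_j/8$.

If $|\mathcal I|\le2T_j$, take $\Delta w_j=-w_j$. For each open node outside $\mathcal I$, the $u_\alpha$ term of $X$ has derivative at most $-a\pi_j/(32T_j)\le-34\pi_j/T_j$. By (1), the total derivative is at most
$$\pi_j(16+34|\mathcal I|/T_j-200)\le-116\pi_j.$$
Since $\|\Delta\|^2\le100\pi_jT$, this suffices.

If $|\mathcal I|>2T_j$, let $e$ be the indicator vector of $\{\alpha\in\mathcal I:m_\alpha<1\}$. At most $T_j$ nodes of the layer have $m_\alpha=1$, so $\|e\|\ge1$. Take $\Delta m=e-\gamma m$, where $\gamma=0$ if $r^2+\|m\|^2<1$ and $\gamma=\langle e,m\rangle/\|m\|^2$ otherwise. This direction is tangent, with $\langle m,\Delta m\rangle\ge0$ and $\|\Delta m\|\le\|e\|$. The derivative is at most
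$$\Big(\frac{W\pi_j}8-\frac{\pi_j}2\Big)\|e\|^2-\gamma\big(W\langle u,m\rangle-Z\big).$$
If $\gamma>0$, then $\langle u,m\rangle\ge E-\beta\ge E/4\ge Z$. Since $1\le W\le2$, we get $\mathrm{sl}\ge\pi_j/4$.

*Case 7: none of the above.* Let $\alpha$ be the first root of layer $j$ with $z_\alpha<1$. While $w_\alpha=1$ and $\alpha$ has a right child with $z<1$, replace $\alpha$ by its first child with $z<1$. This preserves $\mathrm{in}_\alpha=1$ and $z_\alpha<1$.

If the walk ends with $w_\alpha=1$, then $\mathrm{out}_\alpha=1$, and we take $\Delta z_\alpha=1$. Otherwise we take $(\Delta w_\alpha,\Delta z_\alpha)=(1,4)$, which leaves $w_\alpha-z_\alpha/4$ unchanged. In both cases, monotonicity of $R_j$ shows that the derivative is at most $-\pi_j/T_j$. Since $\|\Delta\|^2\le17\omega_j$, we get $\mathrm{sl}^2\ge\pi_j/(17T)$. ∎

Fix a large absolute constant $K$. For $\xi$ in the primal space and $v\in\mathcal V$, define
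$$\Psi(\xi,v)=\min_{s\in\mathcal S}\Big\{\Phi(s,v)+\frac K2\|s\|^2-K\langle s,\xi\rangle\Big\}.$$
By Lemma 5, the objective is $K/2$-strongly convex in $s$. Its minimizer $s(\xi,v)$ satisfies
$$\|s(\xi,v)-s(\xi',v')\|\le2\|\xi-\xi'\|+C\sqrt\lambda\|v-v'\|,\qquad\nabla\Psi=(-Ks,\ h(s)).\tag{3}$$

Traverse each layer depth first, from left to right, and number the resulting *events*. Each node has an entry event, which owns $w_\alpha$ and $m_\alpha$, and an exit event, which owns $z_\alpha$ and $u_\alpha$. Let $n_j$ be the last event of layer $j$ that owns a nonzero coordinate of $(\xi,v)$, or $0$ if there is none. Call $(\xi,v)$ *early* if $\xi_r=0$ and, for every $j$, event $n_j+1$ lies in the first $T_j$ trees.

**Lemma 7.** *Let $(\xi,v)$ be early and $s=s(\xi,v)$. Then $r=0$, and the following hold in each layer.*

1. *$s$ vanishes after event $n_j+1$.*
2. *The part of $s$ owned by event $n_j+1$ has squared norm at most $2\pi_j/T$.*
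3. *$h(s)$ has at most $k+1$ nonzero entries after event $n_j$, all in the tree containing event $n_j+1$.*

*Proof.* Let $s$ be the minimizer over the face of $\mathcal S$ on which $r$ and all variables after the events $n_j+1$ vanish. Let $b$ be the $w$ or $z$ variable of event $n_j+1$, and let $\alpha$ be its node. Since $u_\alpha=0$, we have $\partial\Phi/\partial b\ge-C\pi_j/T_j$.

A positive coordinate can always be decreased, so optimality gives $K\omega_jb\le C\pi_j/T_j$. For large $K$, this yields $b\le1/2$ and $\omega_jb^2\le\pi_j/T$. At an entry event, the same argument gives $(K-4)m_\alpha\le\pi_jw_\alpha$, so $m_\alpha^2/T_j\le\omega_jw_\alpha^2$. Thus $s$ satisfies claim 2.

The gate of each later event contains $\phi$ of the $w$ or $z$ variable of the preceding event, so that gate vanishes. Also $\phi'(0)=0$, and $u_\alpha=0$ for every node whose exit follows event $n_j$. Hence the objective has zero partial derivative in every variable fixed by the face, including $r$. Setting those variables to zero maps $\mathcal S$ onto the face. So $s$ satisfies the optimality condition on all of $\mathcal S$ and equals $s(\xi,v)$.

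Finally, $h_\alpha\ne0$ requires the entry of $\alpha$ to be at most $n_j+1$. If its exit is also at least $n_j+1$, then $\alpha$ is the node of that event or one of its ancestors. ∎

## Appendix B. Proof of Theorem 1 and Theorem 2

**Step 1: a smooth instance.** Normalize the coordinate vectors of the game, so that its norms become standard. Let $U$ and $V$ embed its primal and dual spaces into $\mathbb R^d$, each by sending coordinates to distinct, uniformly random coordinates. Choose $U$ and $V$ independently.

Put $\bar R=2\max_{\mathcal S}\|s\|$. Let $\chi(x)=x$ for $\|x\|\le\bar R$, and $\chi(x)=(2\bar R-\bar R^2/\|x\|)\,x/\|x\|$ otherwise. Then $\|\chi(x)\|\le\min\{\|x\|,2\bar R\}$, $\|\nabla\chi\|\le1$, and $\nabla\chi$ is $C/\bar R$-Lipschitz. For $y\ge0$ with $\|y\|\le1$, define
$$F(x,y)=\frac K2\|x\|^2+\Psi(\xi,v)-\frac12\|y\|^2,\qquad\xi=U^\top\chi(x),\quad v=V^\top y.$$
The dual domain does not depend on $U$ or $V$. With $s=s(\xi,v)$,
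$$\nabla_xF=Kx-K\nabla\chi(x)Us,\qquad\nabla_yF=Vh(s)-y.\tag{4}$$

The function $F$ is $1$-strongly concave in $y$. By (3) and Lemma 5, $F(x,y/\sqrt\lambda)$ is $C_0$-smooth for an absolute constant $C_0\ge1$. The function $\xi\mapsto\max_v\{\Psi(\xi,v)-\frac12\|v\|^2\}$ is concave because $\Psi$ is jointly concave. It is also $2K$-weakly convex and $K\bar R$-Lipschitz. After enlarging $C_0$, the primal objective $P_F$ is therefore $C_0$-smooth too.

**Step 2: the PL condition.** Let $G=F+\frac12\|y\|^2$. Then
$$G=\frac K2\big(\|x\|^2-\|\chi(x)\|^2\big)+\Phi(s,v)+\frac K2\|Us-\chi(x)\|^2\ge0,$$
and $G=0$ at $x=Us_*$. Hence $G=F-\min_xF$ and $\min P_F=0$.

If $\|x\|\le\bar R$, optimality of $s$ gives $\|\nabla_xF\|=K\|x-Us\|\ge\mathrm{sl}$. If $\|x\|>\bar R$, then $\|\nabla_xF\|\ge K\|x\|/2$, and testing $s_*$ in $\Psi$ gives $G\le2K\|x\|^2$. With Lemma 6, we obtain everywhere
$$F-\min_xF\le CJT\|\nabla_xF\|^2+\delta_0.\tag{5}$$

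**Step 3: the gap.** The duality gap at the origin is at most $\max_v\Phi(0,v)\le4a$. We claim that
$$\xi_r\le1/4\quad\Longrightarrow\quad P_F(x)\ge1/4.\tag{6}$$
Let $(s,v)$ be a saddle point on $\mathcal S\times\mathcal V$ of the convex-concave function $\Phi(s,v)+\frac K2\|s-\xi\|^2-\frac12\|v\|^2$. Its value is at most $P_F(x)$. Since $\partial\Phi/\partial r\ge-C$, optimality gives $r\le1/4+C/K\le1/2$. The vector $v'=(1-r^2-\|m\|^2,\ m)$ then satisfies $1/2\le\|v'\|^2\le1$. Testing $v'$ shows that the value is at least $\frac12\|v'\|^2\ge1/4$.

**Step 4: scaling.** Take $\lambda=\kappa_y/C_0$, $T=\lfloor c\kappa_x/\Lambda\rfloor$ and $\rho^2=16C_0\epsilon/\ell$, and put
$$f(x,y)=16\epsilon\,F\big(x/\rho,\ y/(\rho\sqrt\lambda)\big).$$
Then Assumption 1 holds at the origin with $\epsilon_0=64a\epsilon$, and $P$ is $\ell$-smooth. Since $J\le\Lambda$, (5) gives Assumption 3 with slack $16\epsilon\delta_0$ when $c$ is small. In the units of $F$, the permitted variances are $C_0A/(16\kappa_x)$ and $B/16$.

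**Step 5: the oracle.** Consider algorithms that make $n$ calls. Put $T_*=\min_jT_j$, so that $T_*\ge T\min\{1,\lambda2^{-J}\}$. Each call draws independent Bernoulli variables $b_0,b_1,b_2,b_3$ with means $p_0,p_1,p_2,p_3$, where
$$\frac1{p_0}=8(n+1),\qquad\frac1{p_1}=1+\frac{cA}\Lambda,\qquad\frac1{p_2}=1+\frac{c2^JA}\Lambda,\qquad\frac1{p_3}=1+\frac{cBT_*}{Jk}.$$

Let $\psi(\xi,v)=(s,h(s))$ with $s=s(\xi,v)$. Obtain $(\bar\xi,\bar v)$ by setting to zero all entries of magnitude at most $\zeta$, where $\zeta\in(0,1/4]$ is chosen below. If $(\bar\xi,\bar v)$ is not early, let $\widehat\psi=\psi(\bar\xi,\bar v)$. If it is early, obtain $\widehat\psi$ from $\psi(\bar\xi,\bar v)$ as follows.

- Multiply the primal entries of event $n_j+1$ by $b_1/p_1$ for $j<J$, and by $b_2/p_2$ for $j=J$.
- Multiply the dual entries after event $n_j$ by $b_3/p_3$.

The oracle returns (4) with $(s,h(s))$ replaced by
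$$\widehat\psi+\frac{b_0}{p_0}\big(\psi(\xi,v)-\psi(\bar\xi,\bar v)\big).$$
This estimate is unbiased at every point. By Lemma 7, the two blocks of $\widehat\psi$ have variances at most
$$\frac2T\Big[\Big(\frac1{p_1}-1\Big)+\pi_J\Big(\frac1{p_2}-1\Big)\Big]\qquad\text{and}\qquad\frac{CJk}{T_*}\Big(\frac1{p_3}-1\Big).$$
For small $c$, these use at most half of each permitted variance. Since $\psi$ is Lipschitz, the correction term uses at most the other half when $\zeta$ is small. This choice of $\zeta$ does not depend on $d$.

**Step 6: progress.** Give each layer a counter that starts at $0$ and depends only on the coins. In layer $J$, it increases by $b_2$ at each call. In a layer $j<J$, it jumps to the end of the tree containing the next event if $b_3=1$, and otherwise increases by $b_1$.

Say that a counter *finishes* when it reaches the end of tree $T_j$. For $j<J$, this requires at least $T_*/2$ successes of $b_3$ or at least $2^kT_*/2$ successes of $b_1$. For $j=J$, it requires at least $T'$ successes of $b_2$, where $T'=T$ in the exact version and $T'=2^k$ in the slack version. By Markov's inequality, no counter finishes with probability at least $3/4$, provided that
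$$n\le c\min\{T_*/p_3,\ 2^k/p_1,\ T'/p_2\}.\tag{7}$$
With probability at least $7/8$, every $b_0$ is zero.

Fix coins with both properties, and fix the algorithm's seed. Let $\mathcal K_i$ consist of $t$, $u_0$ and the variables of all events up to the counters after call $i$. These sets do not depend on $U$ or $V$, and they never contain $r$.

Consider an auxiliary run in which call $i$ also sets to zero the entries of $(\bar\xi,\bar v)$ outside $\mathcal K_{i-1}$. The resulting point is early, so Lemma 7 shows that $\widehat\psi$ is supported in $\mathcal K_i$. By (4) and induction, query $i$ of this run depends only on the columns of $U,V$ indexed by $\mathcal K_{i-1}$. Treat the output as query $n+1$.

Each vector $(\chi(x),y)$ has at most $(4\bar R^2+1)/\zeta^2$ entries of magnitude above $\zeta$. Let $d_0$ be the number of variables of the game. Given the columns in $\mathcal K_{i-1}$, every other column is uniform over at least $d-d_0$ positions. So the probability that some query $i$ has a large entry at a game variable outside $\mathcal K_{i-1}$ is at most
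$$\frac{(n+1)\,d_0\,(4\bar R^2+1)}{\zeta^2(d-d_0)},$$
which is below $1/8$ for large $d$. If this does not happen, the real and auxiliary runs coincide, and the output has $|\xi_r|\le\zeta$.

By (6), the objective gap of $f$ is thus at least $4\epsilon$ with probability at least $1/2$. Hence, whenever (7) holds, some choice of $U,V$ makes the expected objective gap at least $2\epsilon$.

**Proof of Theorem 1.** Use the exact version with $J=\lfloor\log_2\min\{\kappa_y/\theta,T\}\rfloor$ and $k=\lceil2\log_2T\rceil$. Then $T_*\ge c\theta T$. Also $2^k\ge2^JT$, so $2^k/p_1\ge T/p_2$. The two remaining terms of (7) satisfy
$$\frac{T_*}{p_3}\ge\frac{c\,\theta^2\kappa_x^2B}{\Lambda^4},\qquad\frac T{p_2}\ge\frac c{\Lambda^3}\min\Big\{\frac{\kappa_x\kappa_yA}\theta,\ \kappa_x^2A\Big\}.$$
Since $\sigma_x^2=\theta^3\sigma_y^2$, we have $\kappa_x\kappa_yA/\theta=\theta^2\kappa_x^2B$. ∎

**Proof of Theorem 2.** Use the slack version, with $J$ the least integer such that $2^J\ge2240a\Lambda\epsilon/\delta$. The assumption on $\delta$ gives $2^J\le T$, and hence $16\epsilon\delta_0\le\delta$. Also $T_*\ge c\theta T/\Lambda$. With $k=\lceil\log_2(2+T^2B)\rceil$, every term in (7) is at least $cBT_*^2/(Jk)$, which gives the claim. ∎

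**Remark.** The linearity in $y$ mentioned in the Introduction refers to the game $\Phi(s,v)-\frac12\|v\|^2$. Its smoothed version $F$ is strongly concave in $y$, but its coupling term need not be linear.

## Appendix C. Proof of Theorem 3

Every ascent run starts at $y^0$. Initial errors enter the iteration counts only through logarithms, and we bound them at the end.

**Lemma 8.** *Let $\psi$ be $\mu$-strongly concave and $\ell'$-smooth on $\mathcal Y$, and let $y^\circ\in\mathcal Y$ be fixed before the run. After $\widetilde O(\ell'/\mu+\sigma_y^2/(\mu\varepsilon))$ steps of projected stochastic ascent, a weighted average $\bar y$ and the last iterate $y^+$ satisfy*
$$\mathbb E[\max\psi-\psi(\bar y)]\le\varepsilon,\qquad\frac\mu2\mathbb E\|y^+-y^\circ\|^2\le\mathbb E[\max\psi-\psi(y^\circ)]+\varepsilon.$$

*Proof.* For a step size $\eta\le1/(2\ell')$, the projection inequality, smoothness and strong concavity give
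$$\mathbb E[\psi(y^\circ)-\psi(y_{i+1})]\le\frac{1-\eta\mu}{2\eta}\mathbb E\|y_i-y^\circ\|^2-\frac1{2\eta}\mathbb E\|y_{i+1}-y^\circ\|^2+\eta\sigma_y^2.$$
Multiply by $c_i=\eta\mu(1-\eta\mu)^{n-1-i}$ and sum over $i<n$:
$$\sum_ic_i\mathbb E[\psi(y^\circ)-\psi(y_{i+1})]+\frac\mu2\mathbb E\|y_n-y^\circ\|^2\le\frac\mu2(1-\eta\mu)^n\mathbb E\|y^0-y^\circ\|^2+\eta\sigma_y^2.$$
Choose $\eta=\min\{1/(2\ell'),\varepsilon/(4\sigma_y^2)\}$. Take $n=\widetilde O(1/(\eta\mu))$ so that the right side is at most $\varepsilon/2$ and $\sum_ic_i\in[1/2,1]$. The first claim follows from concavity, with $\arg\max\psi$ in place of $y^\circ$. The second follows from $\psi(y_{i+1})\le\max\psi$. ∎

Every function passed to Solve has the form $g=f-Q(y)$, where $Q\ge0$ is a known quadratic. It is $\nu$-strongly concave and $(\ell+2\nu)$-smooth in $y$, and it satisfies Assumption 3.

**Lemma 9.** *For $\varepsilon\ge6\delta$, Solve$(g,\varepsilon)$ achieves $\mathbb E[\mathrm{Gap}_g]\le\varepsilon$ with $\widetilde O\big(\kappa_x+\theta^2\kappa_x^2\sigma_y^2/(\nu\varepsilon)\big)$ calls.*

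*Proof.* Put $\mathrm{res}(x,y)=P_g(x)-g(x,y)$. Strong concavity at the midpoint of $y$ and $y'$ gives
$$g(x,y')-g(x,y)\le2\,\mathrm{res}(x,y)-\frac\nu4\|y'-y\|^2.$$
Replacing $x$ by $x'$ changes the left side by at most $\ell\|x'-x\|\|y'-y\|$. Maximizing over $y'$ yields
$$\mathrm{res}(x',y)\le2\,\mathrm{res}(x,y)+\tau\|x'-x\|^2.\tag{8}$$

Consider a stage from $x$ to $x'$, with $\mathbb E[\mathrm{res}(x,y)]\le e_1$ and $\eta\le1/\ell$. Let $\Gamma$ be the average of $\mathbb E\|\nabla_xf\|^2$ over its $n$ SGD queries. The descent lemma and $n\eta=1/(8\tau)$ give
$$\mathbb Eg(x',y)\le\mathbb Eg(x,y)-\frac\Gamma{16\tau}+\frac{\ell\eta\sigma_x^2}{16\tau}.$$
Splitting $x'-x$ into its gradient and noise parts gives
$$\tau\,\mathbb E\|x'-x\|^2\le\frac\Gamma{32\tau}+\frac{\eta\sigma_x^2}4.$$
Applying Assumption 3 at each query, descending from there to $x'$, and averaging gives
$$\mathbb E[g(x',y)-D_g(y)]\le\frac\Gamma{2\mu_x}+\delta+\frac{\ell\eta\sigma_x^2}{16\tau}.$$
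Let $e=2e_1+\eta\sigma_x^2(1+\ell/\tau)$. Combining these bounds with (8) and $\tau\ge\mu_x$, we get
$$\mathbb EP_g(x')\le\mathbb EP_g(x)-\frac\Gamma{32\tau}+e,\qquad\mathbb E\,\mathrm{Gap}_g(x',y)\le\frac\Gamma{\mu_x}+\delta+e.$$

Put $M=32\tau/\mu_x$ and $\Delta_k=\mathbb E[P_g(x_k)-\max D_g]\ge0$, where $(x_k,y_k)$ is the output of stage $k$. Eliminating $\Gamma$ yields
$$\Delta_{k+1}\le\mathbb E\,\mathrm{Gap}_g(x_{k+1},y_{k+1})\le M(\Delta_k-\Delta_{k+1})+(M+1)e+\delta.\tag{9}$$
Choose $e_1=c\varepsilon/M$ and $n=\lceil C(1+\ell/\tau)(1+\sigma_x^2/(\mu_x\varepsilon))\rceil$. Then $\eta\le1/\ell$ and $(M+1)e+\delta\le\varepsilon/3$. By (9), $\Delta_k\le(1+1/M)^{-k}\Delta_0+\varepsilon/3$, which is at most $2\varepsilon/3$ after $\widetilde O(M)$ stages. Averaging (9) over the next $\lceil M\rceil$ stages shows that a uniformly chosen one has expected gap at most $\varepsilon$.

Since $M=\widetilde O(\theta\kappa_x)$ and $\ell/\nu=\widetilde O(1)$, Lemma 8 bounds the total cost by
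$$\widetilde O\Big(\kappa_x+\frac{\kappa_x\sigma_x^2}{\mu_x\varepsilon}+\frac{\theta^2\kappa_x^2\sigma_y^2}{\nu\varepsilon}\Big).$$
The last term dominates the middle one, because $\sigma_x^2\le\theta^3\sigma_y^2$ and $\nu\le\ell/\theta$. ∎

**Proof of Theorem 3.** The choice of $I$ gives $\varepsilon_i\ge6\delta$ for all $i\le I$. The function $D_i=\inf_xf_i$ is $\nu_i$-strongly concave. Let $y_i^*$ be its maximizer.

*The repeated step.* Let $g=f_i-\frac\nu2\|y-v\|^2$, and let $(x,y)$ be the output of Solve. Since $D_g(y)\le D_i(y_i^*)\le f_i(x,y_i^*)$,
$$P_g(x)-g(x,y_i^*)\le\mathrm{Gap}_g(x,y)+\frac\nu2\|v-y_i^*\|^2.$$
Lemma 8, with $y^\circ=y_i^*$ and accuracy $\varepsilon_i$, shows that the next point $v^+$ satisfies
$$(\nu+\nu_i)\,\mathbb E\|v^+-y_i^*\|^2\le\nu\,\mathbb E\|v-y_i^*\|^2+4\varepsilon_i.\tag{10}$$
After $\widetilde O(\nu/\nu_i)$ repetitions, $\mathbb E\|v_i-y_i^*\|^2\le5\varepsilon_i/\nu_i$. By Lemmas 8 and 9, these repetitions cost
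$$\widetilde O\Big(\frac{\kappa_x\nu}{\nu_i}+\frac{\theta^2\kappa_x^2\sigma_y^2}{\nu_i\varepsilon_i}\Big).$$
Since $\nu_i\varepsilon_i=\mu_y\varepsilon_0$, summing over $i$ and adding the final call gives the stated complexity.

*The centers.* Let $(\bar x,\bar y)$ be the final output, and put $v_I=\bar y$. Strong concavity of $D_I$ gives the same distance bound for $i=I$. Write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$ and $b^2=5\varepsilon_0/\mu_y$, so that $\|v_i-y_i^*\|_2\le2^{-i}b$.

Comparing the optimality of $y_i^*$ and $y_{i+1}^*$ gives $\|y_{i+1}^*-v_i\|\le\|y_i^*-v_i\|$. Hence $\|v_{i+1}-v_i\|_2\le\frac32\cdot2^{-i}b$ and $\|\bar y-v_i\|_2\le3\cdot2^{-i}b$. For $Q=f-f_I$, it follows that
$$\mathbb E\|\nabla Q(\bar y)\|^2\le(3I\mu_yb)^2=45I^2\mu_y\varepsilon_0.$$

*Removing the regularizer.* Let $t=\mu_y/(2\nu)$, $y\in\mathcal Y$ and $\Delta=y-\bar y$. The Hessian of $Q$ is $\nu-\mu_y$ times the identity. Strong concavity of $f(\bar x,\cdot)$ therefore gives
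$$\frac{f_I(\bar x,\bar y+t\Delta)-f_I(\bar x,\bar y)}t\ge f(\bar x,y)-f(\bar x,\bar y)+\frac{\mu_y}4\|\Delta\|^2-\langle\nabla Q(\bar y),\Delta\rangle.$$
The last two terms sum to at least $-\|\nabla Q(\bar y)\|^2/\mu_y$. The quantity $f(\bar x,\bar y)-D(\bar y)$ is unchanged by the regularization. Thus
$$\mathbb E\,\mathrm{Gap}(\bar x,\bar y)\le\frac{2\nu}{\mu_y}\varepsilon_I+\frac{\mathbb E\|\nabla Q(\bar y)\|^2}{\mu_y}\le(2+45I^2)\varepsilon_0\le\epsilon.$$

*Initial errors.* We have $\|y^0-y_0^*\|^2\le2\epsilon_0/\mu_y$. By (10) and induction on $i$, all centers and all $y_i^*$ have mean squared distance $O((\epsilon_0+\epsilon)/\mu_y)$ from $y^0$. For every subproblem $g=f-Q$, this gives
$$\mathbb E\,\mathrm{Gap}_g(x^0,y^0)\le\epsilon_0+\mathbb EQ(y^0)=O\big((\epsilon_0+\epsilon)\nu/\mu_y\big).$$
Finally, $\frac\nu2\|y^0-\arg\max g(x_k,\cdot)\|^2\le P_g(x_k)-D_g(y^0)$, and (9) bounds the expectation of the right side by the same order. All iteration counts can therefore be fixed in advance, with only logarithmic dependence on these initial errors. ∎
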